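\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\D}{\mathrm D}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}

\title{Observers with Autonomous Error Dynamics for Invariant Systems on Lie Groups with Input Bias: Existence and Order}
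\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when an invariant system on a connected Lie group $G$, with homogeneous outputs and an unknown constant bias in the input measurement, has a smooth observer with autonomous error dynamics. Khosravian, Trumpf, Mahony and Lageman showed that $G$ must be Abelian if the observer has the dimension of the system and the standard error is used. We allow every finite dimension and every smooth error that is defined near exact estimates and is nondegenerate in the whole state and bias. The answer is then governed by the Lie algebra $\fh$ of the stabilizer of the outputs. An observer with an autonomous error exists if and only if $\fh$ is nilpotent. Otherwise there is no closed error equation, even one that involves the measured input and output. Order $2\dim G$ is possible if and only if $\fh$ is central, and we find the exact least order when the stabilizer is the nilpotent normal factor of a semi-direct product. For every nilpotent $\fh$ we construct a forward complete observer, initialized from the first output, whose error has one constant component and two linear, exponentially stable components. Its bias and output estimates converge at any prescribed rate if the input is bounded and the output stays in a compact set and is persistently exciting.
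\end{abstract}

\section{Introduction}

Much of the theory of observers on Lie groups rests on one property: the estimation error can be chosen so that it obeys a differential equation of its own. For invariant systems this property underlies symmetry-preserving and gradient-like observers \cite{BMR,LTM}. Barrau and Bonnabel \cite{BB17} showed that the invariant errors have state-independent dynamics exactly for group affine systems, and Welde, Link and van Goor \cite{WLG} extend such properties to weak symmetries. Van Goor and Mahony \cite{GM} study models that are driven by the input alone and keep a general error constant. They prove that such a model can exist only if the accessibility Lie algebra is finite-dimensional and complete, and they prove the converse for controllable systems.

An unknown bias in the input measurement upsets this structure. Khosravian, Trumpf, Mahony and Lageman \cite[Theorem 4.1]{KTML} considered observers that evolve on $G\times\fg$, together with the error $(\hat XX^{-1},\hat b-b)$, and proved that the error dynamics can be autonomous only if $G$ is Abelian. In inertial navigation it has likewise been noted that the bias cannot be absorbed into a group affine model \cite[Section 7]{HGEG}. Larger symmetry groups recover part of the structure \cite{BB23,FNMW}. Global or semi-global convergence has been obtained by hybrid methods and by embeddings \cite{WT,Chang,LS}. To our knowledge, it has not been determined whether another error, additional observer states, or a free use of the output in the observer dynamics can restore autonomy in general. The theorem in \cite{KTML} fixes the error and the state space. The criterion in \cite{GM} covers neither output injection nor errors that vary with the input.

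In this paper we answer the question for smooth finite-dimensional observers. Let $n=\dim G$ and let $\fh$ be the Lie algebra of the subgroup $H$ that fixes the reference outputs. We admit every smooth error that is defined near exact estimates and detects, to first order, every deviation of the state and the bias. Theorem \ref{main} gives three conditions, each necessary and sufficient.
\begin{center}
\begin{tabular}{ll}
\hline
An autonomous error exists & if and only if\\
\hline
for an observer of some finite order & $\fh$ is nilpotent\\
for an observer of order $2n$ & $\fh$ is central in $\fg$\\
with $\hat XX^{-1}$ as a component, at some finite order & $G$ is Abelian\\
\hline
\end{tabular}
\end{center}
The last line extends the obstruction of \cite{KTML} to every order and every choice of bias error. The other two show what remains of it when the group error is also free. Nilpotency stays necessary if the error equation may involve the measured input, the output and time. In particular, if $\fh$ is not nilpotent then the biased system has no immersion into a finite-dimensional group affine system, even with output injection (Corollary \ref{affine}).

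The existence statements are constructive. For nilpotent $\fh$ we obtain a forward complete observer whose error satisfies $\dot e_1=0$, $\dot e_2=-\lambda e_2$, $\dot e_3=-\mu e_3$ (Theorem \ref{design}). Under boundedness and excitation assumptions its bias and output estimates converge at rate $\lambda$, whatever the initial bias error (Theorem \ref{conv}). In contrast to the local stability theorems of \cite{KTML}, this needs no matrix representation and allows a stabilizer of positive dimension, at the price of a higher order. When $G=H\rtimes Q$ with $\fh$ nilpotent, we find the least order at which an autonomous error exists (Theorem \ref{order}).

Section \ref{s:not} fixes notation and Section \ref{s:prob} describes the system and the admissible observers. Section \ref{s:aut} contains the main theorem. The general observer is constructed and analyzed in Section \ref{s:des}, and observers of least order in Section \ref{s:ord}. Section \ref{s:ex} applies the results to pose estimation and Section \ref{s:con} concludes. Two lemmas are proved in the Appendix.

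\section{Notation and Definitions}\label{s:not}

Manifolds are finite-dimensional, and maps between them are $C^\infty$. Let $G$ be a connected real Lie group of dimension $n$, with identity $I$ and Lie algebra $\fg$. The left and right translates of $w\in\fg$ to $X\in G$ are written $Xw$ and $wX$, and $\ad_\beta w=[\beta,w]$. We write $\D$ for differentials and $\D_x$ for partial differentials. If $S$ and $F$ are vector fields on two manifolds, $S\oplus F$ is the corresponding field on their product. Brackets of such fields are computed componentwise.

Two vector fields are \emph{related} by a map if its differential carries the first to the second. Linear combinations and brackets of related fields are related. We also use Engel's theorem \cite{Knapp}: a finite-dimensional Lie algebra $\fh$ is nilpotent if and only if $\ad_\beta$ is nilpotent on $\fh$ for every $\beta\in\fh$.

\section{Problem Formulation}\label{s:prob}

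The system is that of \cite{KTML}:
\begin{equation}\label{sys}
\dot X=Xu,\qquad v=u+b,\qquad \dot b=0,\qquad y=h(X,\mathring y).
\end{equation}
The input $u(t)\in\fg$ is continuous, $v$ is its measurement, and $b\in\fg$ is the unknown bias. The map $h$ is a right action of $G$ that collects all outputs, and $\mathring y$ is a constant reference. We abbreviate $h(X):=h(X,\mathring y)$ and $x:=(X,b)$. Put
\[
H:=\{Z\in G: h(Z,\mathring y)=\mathring y\}.
\]
This is a closed subgroup, with identity component $H^0$ and Lie algebra $\fh$. The output lies in the orbit $M\cong H\backslash G$, of dimension $m$, and $h\colon G\to M$ is a principal $H$-bundle. The output satisfies $\dot y=u_M(y)$, where the vector field $w_M$ is defined by $w_M(h(X))=\D h[Xw]$.

The case $H=\{I\}$ is that of outputs which determine $X$. The case $H=G$ is that of no outputs, as in the prediction step of a filter. In general the measurements determine a trajectory $X(t)$ at best up to a constant left factor in $H$.

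\begin{definition}\label{d:obs}
An \emph{observer of order $d$} consists of a $d$-dimensional manifold $N$, a surjective submersion $\pi=(\hat X,\hat b)\colon N\to G\times\fg$ that gives the estimate, and an equation
\begin{equation}\label{obs}
\dot z=F(z,y,v,t),\qquad z\in N.
\end{equation}
Here $F$ is defined for all $v\in\fg$, all $t\in\R$, and all $(z,y)$ in an open set $\Omega\subset N\times M$ that contains every pair $(z,h(\hat X(z)))$.
\end{definition}

Necessarily $d\ge 2n$. The observers in \cite{KTML} have $N=G\times\fg$, $\pi=\mathrm{id}$ and $\Omega=N\times M$. As there, convergence is not part of the definition. We write $\tilde b:=\hat b-b$.

\begin{example}[Pose estimation]\label{ex}
Let $X=(R,p)\in\mathsf{SE}(3)$, with biased measurements of angular and linear velocity. A known landmark gives an output $R^\top(\mathring y_i-p)$, and a known direction gives an output $R^\top\mathring y_i$. The group $H$ consists of the rigid motions that fix all the landmarks and directions in use.
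\end{example}

\section{General Errors and Autonomy of Their Dynamics}\label{s:aut}

Let $\Delta:=\{(x,z,t):x=\pi(z)\}$ be the set on which the estimate is exact. The system and the observer together define the vector fields
\[
\cV_v:=\partial_t+\big(X(v-b),\,0,\,F(z,h(X),v,t)\big),\qquad v\in\fg,
\]
in the variables $(X,b,z,t)$.

\begin{definition}\label{d:err}
An \emph{error} is a map $e(x,z,t)$ into a manifold $\mathcal E$, defined on an open neighborhood $\cO$ of $\Delta$ on which $(z,h(X))\in\Omega$, such that $e$ takes a constant value $e_0$ on $\Delta$ and $\D_xe$ is injective on $\Delta$. The error is \emph{state-independent} if there is a parameterized vector field $f$ on $\mathcal E$ with
\begin{equation}\label{closed}
\dot e:=\D e[\cV_v]=f(e,h(X),v,t)\qquad\text{on }\cO,\text{ for all }v\in\fg.
\end{equation}
It is \emph{autonomous} if this holds with $f=f(e)$ and $f(e_0)=0$.
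\end{definition}

The error need not be invariant, it may depend on time, and $\dim\mathcal E$ may exceed $2n$. The condition $f(e_0)=0$ says that an exact estimate stays exact.

\begin{theorem}\label{main}
Consider the system \eqref{sys}.
\begin{enumerate}
\item[(a)] The following are equivalent: $\fh$ is nilpotent; some observer has an autonomous error; some observer has a state-independent error.
\item[(b)] Some observer of order $2n$ has an autonomous error if and only if $[\fg,\fh]=0$.
\item[(c)] Some observer has an autonomous error $e$ for which $\hat XX^{-1}$ is a smooth function of $e$ if and only if $G$ is Abelian.
\end{enumerate}
\end{theorem}

The proof uses the following lemma, which is proved in the Appendix.

\begin{lemma}\label{model}
If an observer has an autonomous error, then
\[
\D\pi\big[F(z,h(\hat X(z)),v,t)\big]=\big(\hat X(v-\hat b),0\big).
\]
Thus every $\cV_v$ is tangent to $\Delta$.
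\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Part (a).} Theorem \ref{design} below provides an autonomous error when $\fh$ is nilpotent, and autonomous errors are state-independent. Suppose now that an observer of order $d$ has a state-independent error and that $\fh$ is not nilpotent. By Engel's theorem there are $\beta,w\in\fh$ with $\ad_\beta^jw\ne0$ for all $j\ge0$. Countably many hyperplanes do not cover $\fh^*$, so we can choose $\nu\in\fh^*$ with
\begin{equation}\label{nu}
\nu(\ad_\beta^jw)\neq0\qquad\text{for all }j\ge0.
\end{equation}

We first freeze the output. Restrict to $X\in H$ and $b,v\in\fh$, so that $y=\mathring y$. The field $\cV_v$ is tangent to this submanifold of $\cO$, and there it splits as $S_v\oplus F_v$, where
\[
S_v:=(X(v-b),0),\qquad F_v:=\partial_t+F(z,\mathring y,v,t).
\]
By \eqref{closed}, the map $(e,t)$ relates it to $f_v:=\partial_t+f(\cdot,\mathring y,v,t)$. Define
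\[
S^0:=S_w-S_0,\qquad S^{j+1}:=[S^j,S_0],
\]
and define $F^j$ and $f^j$ in the same way. These fields have no $\partial_t$ component, and $S^j\oplus F^j$ is related to $f^j$. The bracket of $(X\varphi_1(b),0)$ and $(X\varphi_2(b),0)$ is $(X[\varphi_1(b),\varphi_2(b)],0)$. Hence $S^j=(X\ad_b^jw,0)$. For a finitely supported real sequence $\gamma$, put $S^\gamma:=\sum_j\gamma_jS^j$, and similarly for $F^\gamma$ and $f^\gamma$. At $t=0$ we have
\begin{equation}\label{rel}
\D_xe[S^\gamma(x)]+\D_ze[F^\gamma(z,0)]=f^\gamma(e(x,z,0),0).
\end{equation}

We next make the right side of \eqref{rel} small. Fix a chart of $\mathcal E$ centered at $e_0$. The vanishing at $e_0$ of all derivatives of $f^\gamma(\cdot,0)$ of orders $0,\dots,d$ imposes finitely many linear conditions on $\gamma$. Choose a space $\mathcal C$ of dimension $d+1$ on which they all hold. By \eqref{nu}, the linear map that sends $\gamma$ to the polynomial
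\[
\psi_\gamma(s):=\sum_j\gamma_j\,\nu(\ad_\beta^jw)\,s^j
\]
is injective. Linearly independent polynomials have a Wronskian that is not identically zero. Take $s_0$ at which the Wronskian of the polynomials belonging to a basis of $\mathcal C$ does not vanish. Then
\begin{equation}\label{wr}
\gamma\in\mathcal C\ \text{ and }\ \psi_\gamma(s)=O(|s-s_0|^{d+1})\quad\Longrightarrow\quad\gamma=0.
\end{equation}

Finally we remove the observer term. Put $x(s):=(I,s\beta)$ and choose $z_0$ with $\pi(z_0)=x(s_0)$. Since $\dim T_{z_0}N=d$, some nonzero $\gamma\in\mathcal C$ has $F^\gamma(z_0,0)=0$. We have $e(x(s),z_0,0)=O(|s-s_0|)$, so \eqref{rel} gives
\[
\D_xe[S^\gamma(x(s))]=O(|s-s_0|^{d+1}).
\]
The map $\D_xe$ is injective at $s=s_0$ and hence bounded below nearby. Therefore $\sum_j\gamma_js^j\ad_\beta^jw=O(|s-s_0|^{d+1})$. Applying $\nu$ contradicts \eqref{wr}.

\medskip
\emph{Part (b), necessity.} If $d=2n$, then $\pi$ is a local diffeomorphism. Use $(X,b,t)$ as coordinates on a connected product neighborhood in $\Delta$ of a point with $X=I$. Let $\ell_w$ and $\varrho_w$ denote differentiation in $X$ along $Xw$ and $wX$, and let $\partial_w$ denote differentiation in $b$ along $w$. On $\cO$, for $w\in\fg$ and $\eta\in\fh$,
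\[
[\partial_w,\cV_v]=-\ell_w,\qquad[\varrho_\eta,\cV_v]=0.
\]
The second identity holds because $\varrho_\eta$ commutes with left-invariant fields and annihilates $h$.

In a chart at $e_0$, put $\mathcal A:=\D f(e_0)$, $T_1w:=(\ell_we)|_\Delta$ and $T_2w:=(\partial_we)|_\Delta$. Then $T_1$ is injective and $(\varrho_\eta e)|_\Delta=T_1\Ad_{X^{-1}}\eta$. By Lemma \ref{model}, $\cV_v$ restricts to $\Delta$, where it is $\partial_t+\ell_u$ in our coordinates, with $u=v-b$. Apply $\partial_w$ and $\varrho_\eta$ to the identity $\cV_ve=f(e)$ and restrict to $\Delta$. This gives
\begin{align}
(\partial_t+\ell_u)T_2&=\mathcal AT_2+T_1,\label{T2}\\
(\partial_t+\ell_u)(T_1\Ad_{X^{-1}}\eta)&=\mathcal AT_1\Ad_{X^{-1}}\eta\label{T1}
\end{align}
for all $u\in\fg$. The right sides do not involve $u$. Thus \eqref{T2} shows that $T_2$ is independent of $X$, and then so is $T_1=\partial_tT_2-\mathcal AT_2$. Now \eqref{T1} yields
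\[
0=\ell_u(T_1\Ad_{X^{-1}}\eta)=-T_1[u,\Ad_{X^{-1}}\eta].
\]
At $X=I$ we obtain $[u,\eta]=0$.

\medskip
\emph{Part (b), sufficiency.} If $[\fg,\fh]=0$, then $H^0$ is central in $G$. Let $s$ be a local section of $h$ with $s(\mathring y)=I$, and set $\bar X:=s(h(\hat X^{-1},y))\hat X$. This is computed from $\hat X$ and $y$. It satisfies $h(\bar X)=y$, and $\bar X=X$ on $\Delta$. Hence $X\bar X^{-1}\in H^0$ and $\Ad_{\bar X}=\Ad_X$ near $\Delta$. Let $\kappa\colon G\to\fg$ be constant on cosets of $H^0$, with $\kappa(I)=0$, and consider
\begin{equation}\label{direct}
\dot{\hat X}=\hat X\Ad_{\hat X^{-1}\bar X}\big(v-\hat b-\kappa(\bar X^{-1}\hat X)\big),\qquad
\dot{\hat b}=\kappa(\bar X^{-1}\hat X).
\end{equation}
With $E:=X^{-1}\hat X$, differentiation gives
\begin{equation}\label{directerr}
\dot E=-(\tilde b+\kappa(E))E,\qquad\dot{\tilde b}=\kappa(E).
\end{equation}
So $(E,\tilde b)$ is an autonomous error.

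\medskip
\emph{Part (c).} If $G$ is Abelian, then $X^{-1}\hat X=\hat XX^{-1}$ and \eqref{direct} applies. Conversely, suppose that $E:=\hat XX^{-1}$ is a smooth function of $e$ and that $\dot e=f(e)$. Then $\dot EE^{-1}$ and its time derivative are functions of $e$, so neither depends on $v$. Define $\alpha(z,y,v,t)$ by $\dot{\hat X}\hat X^{-1}=\Ad_{\hat X}v+\alpha$. Then
\[
\dot EE^{-1}=\alpha+\Ad_{\hat X}b,
\]
so $\alpha$ is independent of $v$ on $\cO$. The time derivative of this expression is
\[
\partial_t\alpha+\D_z\alpha[F]+\D_y\alpha[v_M-b_M]+[\alpha,\Ad_{\hat X}b]+\Ad_{\hat X}[v,b].
\]
Its mixed derivative in $v$ and $b$ must vanish, and only the last term contributes to that derivative. Hence $\fg$ is Abelian, and so is $G$.
\end{proof}

\begin{remark}
The proof of necessity in (c) does not use $f(e_0)=0$. For smooth observers it therefore contains the Abelian obstruction in \cite[Theorem 4.1]{KTML}. The observer \eqref{direct} transports the measured input by the measured error. On $\mathsf{SO}(3)$ with a full attitude measurement this device is well known \cite{TS,MHP}. If $\kappa$ agrees to first order with the logarithm modulo $\fh$, then \eqref{directerr} induces a system on $G/H^0\times\fg/\fh$ with linearization $\dot\epsilon=-\epsilon-\delta$, $\dot\delta=\epsilon$. That system is locally exponentially stable.
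\end{remark}

\begin{remark}
The necessity proofs are local in time. If some sensors are unavailable on an open time interval, the conditions apply with the stabilizer of the remaining ones. In particular, an observer that runs on $v$ alone between output samples can have a state-independent error there only if $G$ is nilpotent.
\end{remark}

A vector field $\Psi$ on a Lie group is \emph{group affine} \cite{BB17} if
\[
\Psi(g_1g_2)=\Psi(g_1)g_2+g_1\Psi(g_2)-g_1\Psi(I)g_2.
\]
Affine vector fields on a vector space are examples.

\begin{corollary}\label{affine}
Let $\Phi$ be an immersion of $G\times\fg$ into a finite-dimensional Lie group. Suppose that $g=\Phi(X,b)$ satisfies $\dot g=\Psi(g,y,v,t)$ along all solutions of \eqref{sys}, where each $\Psi(\cdot,y,v,t)$ is group affine. Then $\fh$ is nilpotent.
\end{corollary}

\begin{proof}
Restrict to $X\in H^0$ and $b,v\in\fh$. This is the system \eqref{sys} on the group $H^0$, with constant output. Take a copy of it, with state $\hat x$, as the observer. The error $e=\Phi(x)^{-1}\Phi(\hat x)$ satisfies $\dot e=\Psi(e,\mathring y,v,t)-\Psi(I,\mathring y,v,t)e$. Apply Theorem \ref{main}(a) to $H^0$.
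\end{proof}

\section{Observer Construction and Analysis}\label{s:des}

We split $X$ into a measured coordinate $q\in\R^m$ and an unmeasured factor $k\in H$. The first is treated by the filters of adaptive observer theory \cite{Kr}. The second is integrated for all values of the bias at once, which takes finitely many states when $\fh$ is nilpotent. Expressing a state through computable signals and unknown constants is the idea of parameter estimation-based observers \cite{OBPA}. An Abelian instance of exact integration in the bias is the preintegration formula for accelerometer bias in \cite{BB20}.

\subsection*{A moving chart}

The bundle $h\colon G\to M$ may have no global section, so we use a local section that follows the output. Fix a principal connection on this bundle \cite{KN} and a complete Riemannian metric on $M$. Fix a function $r\colon M\to(0,1]$ that is smaller than the injectivity radius and has $|\nabla r|\le\frac12$. Such a function is constructed in the Appendix.

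Let $\mathcal B$ be the manifold of pairs $\sigma=(Z,J)$, where $Z\in G$ and $J\colon\R^m\to T_cM$ is a linear isometry at $c:=h(Z)$. For $q\in\R^m$ put
\[
\xi:=\frac{r(c)\,Jq}{\sqrt{1+|q|^2}}.
\]
Let $\Sigma(\sigma,q)\in G$ be the endpoint of the horizontal lift, starting at $Z$, of the geodesic $\Exp_c(s\xi)$, $0\le s\le1$. By the choice of $r$, the map $(\sigma,q)\mapsto(\sigma,h(\Sigma(\sigma,q)))$ is a diffeomorphism of $\mathcal B\times\R^m$ onto
\[
\Omega_0:=\{(\sigma,y):\dist(c,y)<r(c)\}.
\]
Consequently, whenever $(\sigma,h(X))\in\Omega_0$, there is a unique and smooth factorization
\begin{equation}\label{fact}
X=k\,\Sigma(\sigma,q),\qquad k\in H,\quad q\in\R^m.
\end{equation}
Here $q=q(c,J,y)$ is computed from the output. If $m=0$, this is just $X=kZ$.

Let $\dot\sigma=\Pi(\sigma,q)$ be the motion in which $\dot c=Jq$, the element $Z$ moves horizontally, and $J$ is parallel along $c$. The speed of $c$ grows without bound as $y$ approaches the boundary of the chart, as in funnel control \cite{IRS}. The following lemma is proved in the Appendix.

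\begin{lemma}\label{chart}
Let $y\colon[t_0,\infty)\to M$ be $C^1$ and let $(\sigma(t_0),y(t_0))\in\Omega_0$. The solution of $\dot\sigma=\Pi(\sigma,q)$, with $q=q(c,J,y)$, exists for all $t\ge t_0$ and has $(\sigma,y)\in\Omega_0$. If $y$ stays in a compact set and $\dot y$ is bounded, then $(c,J,q)$ stays in a compact set.
\end{lemma}

Differentiating $q=q(c,J,y)$ and $k=X\Sigma^{-1}$ gives equations of the form
\begin{equation}\label{qk}
\dot q=a+Au,\qquad\dot k=k\,\theta(\sigma,q,u).
\end{equation}
The coefficients $a$ and $A$ are smooth functions of $(c,J,q)$, and $Au=\D_yq[u_M(y)]$. The map $\theta=\Ad_\Sigma u-\dot\Sigma\Sigma^{-1}$ is affine in $u$, because $\dot\Sigma=\D_\sigma\Sigma[\Pi]+\D_q\Sigma[a+Au]$. It takes values in $\fh$, because $k$ stays in $H$ for every initial condition and input.

\subsection*{A group of polynomial maps}

Suppose that $\fh$ is nilpotent. Put $\fh_0=\fh_1=\fh$ and $\fh_{j+1}=[\fh,\fh_j]$ for $j\ge1$. For a finite-dimensional vector space $U$, let $\fp(U)$ be the space of polynomial maps $U\to\fh$ whose homogeneous part of degree $j$ takes values in $\fh_j$, for every $j$. We have $[\fh_i,\fh_j]\subset\fh_{i+j}$, and $\fh_j=0$ for large $j$. Hence $\fp(U)$ is a finite-dimensional nilpotent Lie algebra under the pointwise bracket. It contains all affine maps $U\to\fh$.

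For a subalgebra $\fk\subset\fp(U)$, let $\mathcal K(\fk)$ be the simply connected Lie group with Lie algebra $\fk$. Its exponential map is a diffeomorphism. For $K=\exp\varphi$ define $K(\beta):=\exp(\varphi(\beta))\in H$. This is smooth in $(K,\beta)$, and $K\mapsto K(\beta)$ is the homomorphism that integrates evaluation at $\beta$. Therefore
\begin{equation}\label{eval}
\dot K=K\varphi\quad\Longrightarrow\quad\tfrac{d}{dt}K(\beta)=K(\beta)\varphi(\beta)\quad\text{for each fixed }\beta.
\end{equation}

\subsection*{The observer}

Identify $\fg$ with $\R^n$ and fix $\mu>\lambda>0$. The observer state is $z=(\sigma,K,\zeta,W,Y,P,\hat b)$. Here $K\in\mathcal K(\fp(\fg))$, $\zeta\in\R^m$, $W\in\R^{m\times n}$, $Y\in\R^{n\times m}$, and $P\in\R^{n\times n}$ is symmetric positive definite. The estimate of $X$ is
\begin{equation}\label{est}
\hat X:=K(\hat b)\,\Sigma(\sigma,\hat q),\qquad\hat q:=\zeta+W\hat b.
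\end{equation}
On $\Omega:=\{(z,y):(\sigma,y)\in\Omega_0\}$ the dynamics are
\begin{equation}\label{full}
\begin{aligned}
\dot\sigma&=\Pi(\sigma,q),&\dot K&=K\varphi,\quad\varphi(\beta):=\theta(\sigma,q,v-\beta),\\
\dot\zeta&=a+Av-\lambda(\zeta-q),&\dot W&=-\lambda W-A,\\
\dot Y&=-(\mu-\lambda)Y+W^\top,\qquad&\dot P&=-\mu P+W^\top W,\\
\dot{\hat b}&=-P^{-1}W^\top(\hat q-q).
\end{aligned}
\end{equation}
The map $\varphi$ is affine, so it belongs to $\fp(\fg)$. Using \eqref{fact}, define $e=(e_1,e_2,e_3)$ by
\begin{equation}\label{err}
e_1:=K(b)k^{-1},\qquad e_2:=\zeta+Wb-q,\qquad e_3:=P\tilde b+Ye_2.
\end{equation}

\begin{theorem}\label{design}
Let $\fh$ be nilpotent. Then \eqref{est}--\eqref{full} is an observer, and the following hold.
\begin{enumerate}
\item[(a)] For every solution of \eqref{sys} and every initial state with $(z(t_0),y(t_0))\in\Omega$, the observer solution exists for all $t\ge t_0$. This initial condition holds whenever $h(Z(t_0))=y(t_0)$.
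\item[(b)] For fixed $z$, the map $x\mapsto e$ is a diffeomorphism of its domain onto $H\times\R^m\times\R^n$, and $e=(I,0,0)$ if and only if $x=\pi(z)$.
\item[(c)] The error is autonomous, with
\begin{equation}\label{lin}
\dot e_1=0,\qquad\dot e_2=-\lambda e_2,\qquad\dot e_3=-\mu e_3.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\fp(\fg)$ contains the constants, $(K,\zeta)\mapsto(K(\hat b),\hat q)$ is a submersion into $H\times\R^m$ when the other states are fixed. By \eqref{fact}, $\pi$ is a submersion. It is surjective, because $K=I$, $\zeta=0$ and $W=0$ give $\hat X=Z$. Also $(\sigma,h(\hat X))\in\Omega_0$ by \eqref{est}. Thus Definition \ref{d:obs} is satisfied.

(a) By Lemma \ref{chart}, $\sigma$ and $q$ exist for all $t\ge t_0$. The states $\zeta,W,Y,P$ then solve linear equations with continuous forcing, and $P(t)\succeq\exp(-\mu(t-t_0))P(t_0)$ stays positive definite. The equation for $\hat b$ is affine with continuous coefficients. The equation for $K$ is left-invariant with a continuous input. None of these has a finite escape time.

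(b) Given $z$ and any value of $e$, the third equation of \eqref{err} determines $b$, the second then determines $q$, and the first determines $k$. These solutions are smooth in $e$. For $e=(I,0,0)$ they are $b=\hat b$, $q=\hat q$ and $k=K(\hat b)$.

(c) By \eqref{qk} and \eqref{eval}, $K(b)$ and $k$ solve the same left-invariant equation. Hence $\dot e_1=0$. Next,
\[
\dot e_2=a+Av-\lambda(\zeta-q)-\lambda Wb-Ab-a-A(v-b)=-\lambda e_2.
\]
Since $\hat q-q=e_2+W\tilde b$, we obtain
\[
\tfrac d{dt}(P\tilde b)=-\mu P\tilde b-W^\top e_2,\qquad
\tfrac d{dt}(Ye_2)=-\mu Ye_2+W^\top e_2.
\]
Adding these gives $\dot e_3=-\mu e_3$.
\end{proof}

This also completes the proof of Theorem \ref{main}. Equation \eqref{lin} alone does not imply $\hat b\to b$, since $P$ may tend to a singular matrix. Some excitation is needed: if $\delta_M(y(t))\equiv0$, then the biases $b$ and $b+\delta$ are compatible with the same measurements.

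\begin{theorem}\label{conv}
Let $\fh$ be nilpotent. Suppose that $u$ is bounded, that $y$ stays in a compact subset of $M$, and that for some $T,\varepsilon>0$,
\begin{equation}\label{pe}
\int_t^{t+T}|\delta_M(y(s))|^2\,ds\ge\varepsilon|\delta|^2\qquad\text{for all }t\ge t_0,\ \delta\in\fg.
\end{equation}
Then for every solution of \eqref{full} with $(z(t_0),y(t_0))\in\Omega$ there is a constant $C$ such that
\[
|\hat b(t)-b|+\dist\big(h(\hat X(t)),y(t)\big)\le C\exp(-\lambda(t-t_0)),\qquad t\ge t_0.
\]
\end{theorem}

\begin{proof}
The velocity $\dot y=u_M(y)$ is bounded. By Lemma \ref{chart} and \eqref{qk}, $(c,J,q)$ stays in a compact set and has bounded velocity. Hence $A$ and $\dot A$ are bounded, and so are $W$ and $Y$. Since $\D_yq$ is invertible, there is $C_0>0$ with $|A\delta|^2\ge C_0|\delta_M(y)|^2$ for all $\delta$ and $t$.

For a unit vector $\delta$, put $\alpha:=A\delta$ and $w:=W\delta$, so that $\alpha=-\dot w-\lambda w$. On any interval of length $jT$, with $j$ a positive integer, integration by parts gives
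\[
jC_0\varepsilon\le\int|\alpha|^2=-\big[\alpha^\top w\big]+\int(\dot\alpha-\lambda\alpha)^\top w
\le C_1+C_2\sqrt{jT}\Big(\int|w|^2\Big)^{1/2}.
\]
The positive constants $C_1,C_2$ do not depend on $j$, $\delta$ or the interval. Fix $j$ with $jC_0\varepsilon>C_1$. Then $\int_{t-jT}^tW^\top W$ is uniformly positive definite for $t\ge t_0+jT$. Since
\[
P(t)\succeq\exp(-\mu jT)\int_{t-jT}^tW^\top W,
\]
the inverse $P^{-1}$ is bounded. By \eqref{lin}, both $\tilde b=P^{-1}(e_3-Ye_2)$ and $\hat q-q=e_2+W\tilde b$ decay at rate $\lambda$. Finally, $h(\hat X)$ and $y$ are the values of one smooth map at $(c,J,\hat q)$ and $(c,J,q)$, and that map is Lipschitz on compact sets.
\end{proof}

\begin{remark}
If $\fh=0$, then \eqref{pe} follows from compactness. If $H=\{I\}$, then $M=G$ and Theorem \ref{conv} gives convergence of the whole state. The state $K$ affects no other equation in \eqref{full}. For any $H$ one may therefore delete it, set $\hat X=\Sigma(\sigma,\hat q)$, and keep the equations for $e_2,e_3$ and the conclusion of Theorem \ref{conv}. The pair $(e_2,e_3)$ does not see $k$, however. The obstruction in Theorem \ref{main}(a) concerns errors that also account for the unmeasured directions.
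\end{remark}

\section{Constructing Observers of Least Order}\label{s:ord}

In this section $\fh$ is a nilpotent ideal of $\fg$. Let $\fl$ be the Lie algebra of polynomial maps $\fh\to\fg$, with the pointwise bracket, generated by
\[
\beta\mapsto\ad_\beta^jw,\qquad w\in\fg,\quad j\ge0.
\]
We identify $\fg$ with the constant maps. Each $\fh_j$ is an ideal of $\fg$, so $\fg+\fp(\fh)$ is a Lie algebra with $\fp(\fh)$ as an ideal. It contains the generators. Hence $\fl$ is finite-dimensional.

\begin{theorem}\label{order}
Let $\fh$ be a nilpotent ideal of $\fg$.
\begin{enumerate}
\item[(a)] Every observer with an autonomous error has order at least $n+\dim\fl$.
\item[(b)] If $G=H\rtimes Q$, this order is attained by a time-invariant observer that is defined on all of $N\times M$ and has a globally defined autonomous error.
\end{enumerate}
\end{theorem}

The proof of (a) adapts the dimension count of \cite[Theorem 4.4]{GM} to observers that use the output.

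\begin{proof}
(a) Let $d$ be the order. The set $N_0:=\{z:\hat b(z)=0\}$ is a manifold of dimension $d-n$. By Lemma \ref{model}, the field $F_v:=\partial_t+F(z,h(\hat X(z)),v,t)$ is tangent to $N_0\times\R$, and $\dot{\hat X}=\hat Xv$ along it. Let $S_v:=(X(v-b),0)$ on $G\times\fh$, now for all $v\in\fg$. Consider the submanifold
\[
\mathcal S:=\{(X,b,z,t)\in G\times\fh\times N_0\times\R:\ h(X)=h(\hat X(z))\}.
\]
Since $\fh$ is an ideal, $b_M=0$ for $b\in\fh$. So $h(X)$ and $h(\hat X)$ both follow $v_M$ along $S_v\oplus F_v$. This field is therefore tangent to $\mathcal S$, and it equals $\cV_v$ there.

Call a polynomial map $\varphi\colon\fh\to\fg$ \emph{matched} if there is a time-dependent vector field $F^\varphi$ on $N_0$ such that $(X\varphi(b),0)\oplus F^\varphi$ is tangent to $\mathcal S$ and is related to the zero field by $e|_{\mathcal S\cap\cO}$. The matched maps form a Lie algebra. Each constant $w$ is matched, because $\cV_w$ and $\cV_0$ are both related to $f$. If $\varphi$ is matched, then so is $\beta\mapsto[\beta,\varphi(\beta)]$, as one sees by taking the bracket with $S_0\oplus F_0$ and using $[0,f]=0$. Thus every element of $\fl$ is matched. Using a basis of $\fl$, choose $F^\varphi$ linearly in $\varphi$.

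Take $z_0$ with $\pi(z_0)=(I,0)$, and suppose that $F^\varphi(z_0,0)=0$. For small $b\in\fh$, the point $(I,b,z_0,0)$ lies in $\mathcal S\cap\cO$ and $\D_xe$ is injective there. It follows that $\varphi(b)=0$ for small $b$, so $\varphi=0$. Hence $\fl$ injects into $T_{z_0}N_0$, and $\dim\fl\le d-n$.

(b) The groups $H$ and $Q$ are connected because $G$ is. Let $\fq$ be the Lie algebra of $Q$ and split $w=w_\fh+w_\fq$. Write $X=kR$ with $k\in H$ and $R\in Q$. The output determines $R$, and
\[
\dot k=k\Ad_Ru_\fh,\qquad\dot R=Ru_\fq.
\]
Put $\fk:=\fl\cap\fp(\fh)$. This is an ideal of $\fl$ that contains $\fh$, and $\fl=\fk\oplus\fq$ as vector spaces.

Let $\iota\in\fp(\fh)$ be the identity map of $\fh$. The derivation $\ad_\iota$ sends generators of $\fl$ to generators, so $[\fl,\iota]\subset\fk$. The linear vector fields $\ad_\varphi$ on $\fp(\fh)$, for $\varphi\in\fl$, are therefore tangent to the affine subspace $\iota+\fk$. This subspace is consequently invariant under the pointwise adjoint actions of the connected groups $Q$ and $\mathcal K(\fk)$. For $K\in\mathcal K(\fk)$, the map
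\[
\varphi(\beta):=\Ad_{K(\beta)^{-1}}(\beta-\hat b_\fh)-\Ad_R(\beta-v_\fh)
\]
is thus a difference of two elements of $\iota+\fk$, and so it lies in $\fk$.

Take any $\kappa\colon Q\to\fq$ with $\kappa(I)=0$. On $N=\mathcal K(\fk)\times Q\times\fg$, define $\hat X:=K(\hat b_\fh)\hat R$ and
\[
\dot K=K\varphi,\qquad
\dot{\hat R}=\hat R\Ad_{\hat R^{-1}R}\big(v_\fq-\hat b_\fq-\kappa(R^{-1}\hat R)\big),\qquad
\dot{\hat b}=\kappa(R^{-1}\hat R).
\]
Since $\fh\subset\fk$, each evaluation $K\mapsto K(\beta)$ is a surjective submersion onto $H$. Hence $\pi$ is a surjective submersion. The order is $\dim\fk+\dim\fq+n=\dim\fl+n$.

Put $E_1:=K(b_\fh)k^{-1}$ and $E_2:=R^{-1}\hat R$. For fixed $z$, the map $x\mapsto(E_1,E_2,\tilde b)$ is a diffeomorphism of $G\times\fg$ onto $H\times Q\times\fg$, and it sends $\pi(z)$ to $(I,I,0)$. By \eqref{eval},
\[
\dot E_1=-\tilde b_\fh E_1,\qquad\dot E_2=-(\tilde b_\fq+\kappa(E_2))E_2,\qquad\dot{\tilde b}=\kappa(E_2).
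\]
This error is autonomous.
\end{proof}

Part (b) includes every nilpotent group with no outputs, by taking $Q=\{I\}$. For the three-dimensional Heisenberg group, $\fl$ is spanned by three constants and two maps $\beta\mapsto[\beta,w]$. The least order is therefore $8$.

\section{Example: Pose Estimation with Landmarks and Directions}\label{s:ex}

We return to Example \ref{ex}. The theorem of \cite{KTML} excludes autonomy of the standard error for every set of sensors. With general errors, the answer depends on the sensors as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Outputs & $H$, up to conjugacy & Least order for autonomy\\
\hline
none & $\mathsf{SE}(3)$ & no finite order\\
one landmark & $\mathsf{SO}(3)$ & no finite order\\
one direction & $\R^3\rtimes\mathsf{SO}(2)$ & no finite order\\
two distinct landmarks & $\mathsf{SO}(2)$ & finite, greater than $12$\\
two non-parallel directions & $\R^3$ & $21$\\
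three non-collinear landmarks & $\{I\}$ & $12$\\
\hline
\end{tabular}
\end{center}
In the first three rows, $\fh$ contains a rotation $\beta$ for which $\ad_\beta|_\fh$ has nonzero eigenvalues. So $\fh$ is not nilpotent, and even state-independent errors are excluded. In the fourth row $\fh$ is Abelian but not central, and in the last row it is zero. Theorem \ref{main} gives these five entries.

In the fifth row the attitude is measured and Theorem \ref{order} applies with $Q=\mathsf{SO}(3)$. The algebra $\fl$ consists of the constants and the linear maps $\beta\mapsto L\beta$, where $L$ lies in the span of the products of skew-symmetric matrices. Write $w_\times$ for the matrix of the cross product with $w$. Then $w_\times w'_\times=w'w^\top-(w^\top w')I_3$, and summing $w_\times^2$ over an orthonormal basis gives $-2I_3$. Hence all $3\times3$ matrices occur, $\dim\fl=15$, and the least order is $21$.

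The translational part of this observer is simple. Write $K(\beta)=\rho+L\beta$, and let $v_\fh$ be the measured linear velocity. Then
\[
\dot\rho=Rv_\fh-\hat b_\fh,\qquad\dot L=I_3-R,\qquad\tfrac d{dt}(\rho+Lb_\fh-p)=-\tilde b_\fh.
\]
Theorem \ref{order}(a) shows that no observer with an autonomous error can use fewer auxiliary states than the nine entries of $L$.

For attitude alone, with one measured direction, we have $G=\mathsf{SO}(3)$ and $H=\mathsf{SO}(2)$. No observer of order six has an autonomous error, while \eqref{full} has one. Condition \eqref{pe} becomes $\int_t^{t+T}(I_3-yy^\top)\,ds\succeq\varepsilon I_3$.

\section{Conclusion}\label{s:con}

For invariant systems with a constant input bias, the Abelian condition of \cite{KTML} belongs to the error $\hat XX^{-1}$, and for that error it persists at every finite order. When all smooth nondegenerate errors are admitted, autonomy is possible exactly when the stabilizer algebra is nilpotent, and it is possible without extra states exactly when that algebra is central. The general construction is forward complete, and its bias and output estimates converge under boundedness and excitation assumptions.

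Two questions are not settled here. We know the least order only when $\fh$ is central or $H$ is the normal factor of a semi-direct product. Also, the observer \eqref{full} is defined on an open forward invariant subset of $N\times M$, and we do not know whether a forward complete observer with a globally defined autonomous error can always be defined on all of $N\times M$.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{model}}
Differentiating $e(\pi(z),z,t)=e_0$ gives $\partial_te=0$ and $\D_ze=-\D_xe\circ\D\pi$ on $\Delta$. Hence, on $\Delta$,
\[
0=f(e_0)=\D e[\cV_v]=\D_xe\big[(\hat X(v-\hat b),0)-\D\pi[F]\big].
\]
The claim follows because $\D_xe$ is injective.\qed

\subsection*{Construction of $r$}
Let $(\chi_j)_{j\ge1}$ be a locally finite partition of unity on $M$ by compactly supported functions. The injectivity radius has a positive infimum on the support of $\chi_j$. Choose $\epsilon_j\in(0,1]$ below that infimum, with $\epsilon_j\sup|\nabla\chi_j|\le2^{-j-1}$. Then $r:=\sum_j\epsilon_j\chi_j$ has the required properties.

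\subsection*{Proof of Lemma \ref{chart}}
With $\xi=\Exp_c^{-1}y$, the center of the chart satisfies
\[
\dot c=Jq=\frac{\xi}{\sqrt{r(c)^2-|\xi|^2}}.
\]
This equation involves only $c$ and $y$, and it is defined while $g:=r(c)-|\xi|$ is positive. Consider a time interval starting at $t_0$ on which $y$ stays in a compact set and $|\dot y|\le L$. As long as the solution exists, $c$ lies within distance $1$ of that set. By completeness, $c$ stays in a compact set, on which $r\ge r_0>0$.

If $g\le r_0/2$, then $|\xi|\ge r_0/2$ and
\[
|\dot c|=\frac{|\xi|}{\sqrt{g\,(r(c)+|\xi|)}}\ge\frac{r_0}{2\sqrt{2g}}.
\]
The vector $\dot c$ points along the minimizing geodesic from $c$ to $y$. The first variation formula thus gives $\frac d{dt}|\xi|\le-|\dot c|+L$. Together with $|\nabla r|\le\frac12$, this yields
\[
\dot g\ge\tfrac12|\dot c|-L.
\]
So there is $g_0>0$, depending only on $r_0$ and $L$, such that $\dot g>0$ whenever $g\le g_0$. It follows that $g\ge\min\{g(t_0),g_0\}$ on the interval. Hence $(c,y)$ stays in a compact subset of the domain of the equation, and $|q|=|\dot c|$ is bounded.

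Applied to bounded intervals, this shows that $c$ exists for all $t\ge t_0$. Horizontal lifts for a principal connection exist along every $C^1$ curve \cite{KN}, so $Z$ and $J$ exist as well. Applied to $[t_0,\infty)$, the same estimate proves the last assertion, because the orthonormal frames over a compact set form a compact set.\qed

\begin{thebibliography}{99}

\bibitem{BB17} A. Barrau, S. Bonnabel, The invariant extended Kalman filter as a stable observer, \emph{IEEE Trans. Automat. Control} 62 (2017).

\bibitem{BB20} A. Barrau, S. Bonnabel, A mathematical framework for IMU error propagation with applications to preintegration, \emph{Proc. IEEE ICRA}, 2020. arXiv:2003.03908.

\bibitem{BB23} A. Barrau, S. Bonnabel, The geometry of navigation problems, \emph{IEEE Trans. Automat. Control} 68 (2023). arXiv:2201.04426.

\bibitem{BMR} S. Bonnabel, P. Martin, P. Rouchon, Non-linear symmetry-preserving observers on Lie groups, \emph{IEEE Trans. Automat. Control} 54 (2009).

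\bibitem{Chang} D. E. Chang, Globally exponentially convergent continuous observers for velocity bias and state for invariant kinematic systems on matrix Lie groups, \emph{IEEE Trans. Automat. Control} 66 (2021).

\bibitem{FNMW} A. Fornasier, Y. Ng, R. Mahony, S. Weiss, Equivariant filter design for inertial navigation systems with input measurement biases, \emph{Proc. IEEE ICRA}, 2022. arXiv:2202.02058.

\bibitem{GM} P. van Goor, R. Mahony, Synchronous models and fundamental systems in observer design, arXiv:2505.19517, 2025.

\bibitem{HGEG} R. Hartley, M. Ghaffari, R. M. Eustice, J. W. Grizzle, Contact-aided invariant extended Kalman filtering for robot state estimation, \emph{Int. J. Robotics Research} 39 (2020). arXiv:1904.09251.

\bibitem{IRS} A. Ilchmann, E. P. Ryan, C. J. Sangwin, Tracking with prescribed transient behaviour, \emph{ESAIM Control Optim. Calc. Var.} 7 (2002).

\bibitem{KTML} A. Khosravian, J. Trumpf, R. Mahony, C. Lageman, Observers for invariant systems on Lie groups with biased input measurements and homogeneous outputs, \emph{Automatica} 55 (2015). Theorem numbers refer to arXiv:1507.03770.

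\bibitem{Knapp} A. W. Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed., Birkh\"auser, 2002.

\bibitem{KN} S. Kobayashi, K. Nomizu, \emph{Foundations of Differential Geometry}, Vol. I, Interscience, 1963.

\bibitem{Kr} G. Kreisselmeier, Adaptive observers with exponential rate of convergence, \emph{IEEE Trans. Automat. Control} 22 (1977).

\bibitem{LTM} C. Lageman, J. Trumpf, R. Mahony, Gradient-like observers for invariant dynamics on a Lie group, \emph{IEEE Trans. Automat. Control} 55 (2010).

\bibitem{LS} C. Liu, Y. Shen, Global observer design for a class of linear observed systems on groups, arXiv:2507.18493, 2025.

\bibitem{MHP} R. Mahony, T. Hamel, J.-M. Pflimlin, Nonlinear complementary filters on the special orthogonal group, \emph{IEEE Trans. Automat. Control} 53 (2008).

\bibitem{OBPA} R. Ortega, A. Bobtsov, A. Pyrkin, S. Aranovskiy, A parameter estimation approach to state observation of nonlinear systems, \emph{Systems Control Lett.} 85 (2015).

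\bibitem{TS} J. Thienel, R. M. Sanner, A coupled nonlinear spacecraft attitude controller and observer with an unknown constant gyro bias and gyro noise, \emph{IEEE Trans. Automat. Control} 48 (2003).

\bibitem{WT} M. Wang, A. Tayebi, On the design of hybrid pose and velocity-bias observers on Lie group SE(3), arXiv:1805.00897, 2018.

\bibitem{WLG} J. Welde, R. Link, P. van Goor, A weak notion of symmetry for control systems, arXiv:2609.34173, 2026.

\end{thebibliography}

\end{document}
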